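# A sharp threshold for efficient online prediction with linear volatility models, assuming noisy XOR is hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Wintenberger (2021) shows that the Online Newton Step has stochastic regret of order $d\log T$ in a $d$-dimensional linear volatility model when all variances lie in a band whose endpoints have ratio $\rho<2$. Beyond 2 the risk is not convex. We determine how far the ratio can be pushed for general regressors and convex parameter sets. The answer is an explicitly defined constant $\rho^*\in[12,12.5]$. For $\rho<\rho^*$ and conditionally sub-gaussian observations, a forecaster with quadratic cost per step keeps the rate $d\log T$, with high probability and at all times. For every $\rho>\rho^*$, assuming the noisy XOR conjecture, every polynomial-time forecaster has linear regret at a horizon $d^\gamma$ with $\gamma>1$, although the fast rate remains attainable in exponential time. The hard instances are iid and use exogenous regressors.

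**Keywords** Stochastic online learning, volatility prediction, improper learning, computational lower bounds.

## 1 Introduction

We study the online prediction of the conditional variance $s_t=\mathbb E[y_t^2\mid\mathcal F_{t-1}]$ of a centered time series. A forecaster observes regressors $z_t\in\mathbb R^d$, predicts $p_t>0$ and incurs the QLik risk $f(p_t,s_t)$, where $f(v,s)=\log v+s/v$; see Patton (2011). It competes with the linear forecasts $v_t(x)=1+z_t^\top x$, for $x$ in a convex set $\mathcal K$, through the stochastic regret
$$\mathrm{Reg}_T(x)=\sum_{t=1}^T f(p_t,s_t)-\sum_{t=1}^T f(v_t(x),s_t).$$
This is twice the Kullback–Leibler regret of the gaussian forecasts whenever the divergences are finite.

Suppose that the true and the model variances lie in $[1,\rho]$. For $\rho<2$ and bounded gradients, Wintenberger (2021) shows that the losses are stochastically exp-concave, although they are not convex. He deduces a regret bound of order $d\log T$ for the Online Newton Step (ONS). His application is the ARCH model, and the argument covers any predictable regressors and any convex $\mathcal K$.

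The value 2 is where $f(\cdot,1)$ stops being convex, and ONS does fail beyond it (Section 5.1). We show that the limit for efficient forecasters lies elsewhere. A gaussian weight on the parameter can absorb a quadratic surrogate loss even when that surrogate is concave, and suitable surrogates exist up to a ratio $\rho^*$. As soon as they cease to exist, the advantage of the best parameter can be hidden in a noisy parity problem.

**Related works.** The factor 2 also delimits the region of concavity of the likelihood in linear covariance models (Zwiernik et al., 2017). Marsden et al. (2021) show that non-convex losses penalize proper forecasters under misspecification. The benefit of improper forecasts in logistic regression was found by Foster et al. (2018), and Jézéquel et al. (2021) obtain it efficiently from gaussian weights and convex quadratic surrogates.

Our algorithm borrows three further ideas. Van der Hoeven et al. (2018) describe ONS as gaussian exponential weights. Luo et al. (2016) constrain only the current prediction. Defensive forecasting (Vovk et al., 2005; Chernov et al., 2010) chooses the forecast as a root that keeps the total weight under control.

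The closest lower bound is that of Daniely et al. (2013). Under a hypothesis on random formulas, they show that efficient improper learning of halfspaces over 3-sparse vectors requires about $d^{3/2}$ examples, whereas 2-sparse vectors are easy. Daniely (2016) combines random XOR formulas with monomial features. Our reduction follows their scheme. The new difficulty is to make it work at every ratio where the algorithm stops working. We know of no earlier threshold of this kind for volatility prediction.

**Our contributions.** We define $\rho^*$ by a scalar inequality and prove that $12\le\rho^*\le12.5$.

- For $\rho<\rho^*$ and conditionally sub-gaussian observations, we obtain an anytime regret bound of order $d\log T+\log\delta^{-1}$ at a cost of $O(d^2+\log t)$ operations at step $t$ (Theorem 4). The norms of the parameter and of the regressors enter only inside the logarithm. The same bound holds for every fixed $\rho$ at exponential cost.
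- Our main result is that, under the noisy XOR conjecture, no polynomial-time forecaster satisfies this bound for any $\rho>\rho^*$ (Theorem 5). The forecaster may be improper and randomized. The proof constructs polynomials of degree less than $k/2$ in $k$ bits which have spikes of two arbitrary prescribed heights, one on each parity class.
- Under the same conjecture, the exponent of $d$ in the regret is at least $3/2$ for $\rho\ge28$, and it is unbounded as $\rho$ grows (Corollary 9).

The lower bound concerns the general linear model. It does not hold for the pure ARCH model on the simplex, for a reason given in Section 5.3.

## 2 Preliminaries and assumptions

We fix $\rho>1$ and write $I=[1,\rho]$ and $\mathbb E_{t-1}=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. The regressor $z_t$ and the forecast $p_t$ are $\mathcal F_{t-1}$-measurable, and $y_t$ is $\mathcal F_t$-measurable. The forecaster knows the constants in the following assumptions.

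**(A1)** We have $s_t\in I$ and $v_t(x)\in I$ a.s., for all $x\in\mathcal K$ and $t\ge1$.

**(A2)** We have $\|x\|\le D$ on $\mathcal K$. Moreover $\|z_t\|\le Z$ and $\mathbb E_{t-1}[\exp(y_t^2/M)]\le2$ a.s., for all $t\ge 1$.

The model may be misspecified and the series non-stationary. Define
$$h(v)=\frac{\log v+1/v-1}{(v-1)^2}=\int_0^1\frac{t\,dt}{(1+t(v-1))^2},\qquad v>0 .$$
This function is smooth, positive and decreasing, and $h(v/p)\ge1/(2\rho^2)$ for $v,p\in I$. For a forecast $p$ and a curvature $c\in\mathbb R$, let
$$Q_{p,c}(v)=\frac{(v-p)-c(v-p)^2}{p^2},\qquad B_{p,c}(s,v)=h(v/p)+(s-p)\Big(\frac1v-c\Big).$$
Since $1/p-1/v=(v-p)/p^2-(v-p)^2/(p^2v)$, we have the identity
$$f(p,s)-f(v,s)=(s-p)\,Q_{p,c}(v)-\frac{(v-p)^2}{p^2}\,B_{p,c}(s,v).\tag{1}$$

**Definition 1.** A band $[a,b]\subset(0,\infty)$ is *admissible* if for every $p\in(a,b)$ there is $c\in\mathbb R$ such that $B_{p,c}(s,v)\ge0$ for all $s,v\in[a,b]$. The threshold $\rho^*$ is the supremum of $b/a$ over admissible bands.

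Admissibility is invariant under scaling and passes to sub-bands. As $B$ is affine in $s$, it suffices to check $s=a$ and $s=b$. The condition on $c$ thus reads $c_p^-(v)\le c\le c_p^+(v)$ for all $v\in[a,b]$, where
$$c_p^-(v)=\frac1v-\frac{h(v/p)}{p-a},\qquad c_p^+(v)=\frac1v+\frac{h(v/p)}{b-p}.\tag{2}$$
The function $c_p^+$ is decreasing. In an admissible band one can therefore always take $c=c_p^+(b)$.

**Proposition 1.** *We have $12\le\rho^*\le12.5$.*

The proof is in Appendix A. A numerical evaluation of (2), which is not used below, gives $\rho^*\approx12.49$.

We now state the computational assumption. A sample of the $k$-XOR problem on $n$ variables is a pair $(J_t,\zeta_t)$, where $J_t$ is a uniform $k$-subset of $\{1,\dots,n\}$. Under the *null* law, $\zeta_t\in\mathbb F_2$ is uniform and independent of $J_t$. Under the *planted* law, a secret $u\in\mathbb F_2^n$ is drawn uniformly once, and
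$$\zeta_t=\sum_{i\in J_t}u_i+N_t,$$
with independent Bernoulli$(\epsilon)$ noise $N_t$. The samples are independent given $u$.

**(XOR$_k$)** For all fixed $\epsilon\in(0,1/2)$ and $\lambda<k/2$, every randomized polynomial-time test using $\lfloor n^\lambda\rfloor$ samples has acceptance probabilities under the two laws that differ by $o(1)$.

The noisy XOR conjecture asserts (XOR$_k$) for all $k\ge3$. Assumptions of this type go back to Feige (2002) and Alekhnovich (2003). The exponent $k/2$ is supported by statistical query and sum-of-squares lower bounds (Feldman et al., 2018; Kothari et al., 2017). See Bresler and Harbuzova (2026) for a recent account.

In lower bounds, an *efficient* forecaster is a randomized algorithm running in time polynomial in $d$ and $T$, and all data are rational. In upper bounds we count elementary operations on real numbers, as is usual for ONS.

## 3 A gaussian forecaster achieves the fast rate below the threshold

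### 3.1 A surrogate with curvature of either sign

Identity (1) suggests crediting the value $v$ with
$$g(v)=(Y-p)\,Q_{p,c}(v)-\kappa(v-p)^2,\tag{3}$$
where $Y$ is the squared observation. This is a quadratic function of $v$ whose leading coefficient can have either sign.

**Lemma 2.** *For $\kappa\in(0,1]$ there is $\eta\in(0,1/(4\rho^2)]$, depending only on $\rho,M,\kappa$, with the following property. Let $p\in I$ and $c\in[1/\rho,1]$. Let $Y\ge0$ have mean $s\in I$ and satisfy $\mathbb E e^{Y/M}\le2$. If $V\sim\mathcal N(m,\tau)$ is independent of $Y$, with $m\in I$ and $0\le\tau\le\rho^2$, then*
$$\mathbb E\,e^{\eta g(V)}\le1+\eta(s-p)\,\mathbb E\,Q_{p,c}(V).\tag{4}$$
*For every $v\in I$,*
$$\mathbb E\exp\Big(\eta\big[(s-p)Q_{p,c}(v)-2\kappa(v-p)^2-g(v)\big]\Big)\le1.\tag{5}$$

*Proof.* The constants $C_i$ depend only on $\rho$ and $M$. Put $r=V-p$. We have $Q_{p,c}\le\rho/4$ on $\mathbb R$ and $|Q_{p,c}(V)|\le|r|+r^2$. Hence
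$$|g(V)|\le C_1(1+Y)|r|(1+|r|),\qquad g(V)\le C_1(1+Y+r^2).$$
The variable $r$ is gaussian with bounded mean and variance, and $\mathbb Er^4\le3(\mathbb Er^2)^2$. For small $\eta$, independence and the Cauchy–Schwarz inequality give
$$\mathbb E\big[g(V)^2e^{\eta g(V)_+}\big]\le C_2(\mathbb Er^4)^{1/2}\le C_3\,\mathbb Er^2 .$$
From $e^a\le1+a+a^2e^{a_+}$ we get
$$\mathbb Ee^{\eta g(V)}\le1+\eta(s-p)\,\mathbb EQ_{p,c}(V)-\eta(\kappa-C_3\eta)\,\mathbb Er^2 .$$
For $v\in I$ we have $|g(v)|\le C_4(1+Y)|v-p|$. For small $\eta$, the same expansion gives
$$\mathbb Ee^{-\eta g(v)}\le1-\eta(s-p)Q_{p,c}(v)+\eta(\kappa+C_5\eta)(v-p)^2 .$$
Take $\eta\le\kappa/\max(C_3,C_5)$ and use $1+a\le e^a$ in the last display. ∎

### 3.2 The forecaster and its regret

The algorithm takes a finite family of predictable continuous curvature functions $c_{t,\xi}:I\to[1/\rho,1]$, indexed by $\xi\in\Xi$. Below the threshold, one function will be enough. We write $\varphi_{m,\tau}$ for the density of $\mathcal N(m,\tau)$.

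> **Algorithm 1.**
>
> **Parameters:** $\kappa$, the corresponding $\eta$ of Lemma 2, and the functions $c_{t,\xi}$.
>
> **Initialization:** Each weight $w_{0,\xi}$ is $|\Xi|^{-1}$ times the density of $\mathcal N(0,D^2I_d)$. Write $W_t=\sum_\xi\int w_{t,\xi}$.
>
> **Confine:** For each $\xi$, let $\mathcal N(m,\tau)$ be the law of $v_t(x)$ under the normalized weight $w_{t-1,\xi}$. With $\tilde m=(m\vee1)\wedge\rho$ and $\tilde\tau=\tau\wedge\rho^2$, set
> $$\tilde w_{t,\xi}(x)=w_{t-1,\xi}(x)\,\frac{\varphi_{\tilde m,\tilde\tau}(v_t(x))}{\varphi_{m,\tau}(v_t(x))}.$$
> If $z_t=0$, leave the weight unchanged.
>
> **Predict:** Let $H_t(p)=W_{t-1}^{-1}\sum_\xi\int Q_{p,c_{t,\xi}(p)}(v_t(x))\,\tilde w_{t,\xi}(x)\,dx$. Choose $p_t\in I$ such that $(s-p_t)H_t(p_t)\le t^{-2}$ for all $s\in I$.
>
> **Update:** Set $w_{t,\xi}(x)=\tilde w_{t,\xi}(x)\exp(\eta g_{t,\xi}(v_t(x)))$, where $g_{t,\xi}$ is (3) with $Y=y_t^2$, $p=p_t$ and $c=c_{t,\xi}(p_t)$.

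A valid forecast exists. Take $p_t=1$ if $H_t(1)\le0$, and otherwise take $p_t=\rho$ if $H_t(\rho)\ge0$. In the remaining case $H_t$ changes sign, and bisection finds a point where $|H_t|\le1/(\rho t^2)$.

Each weight remains a multiple of a non-degenerate gaussian density. Indeed, the conditional law of $x$ given $v_t(x)$ is unchanged at step $t$. For $z_t\ne0$, the new precision of $v_t(x)$ is
$$\tilde\tau^{-1}+2\eta\big((y_t^2-p_t)c/p_t^2+\kappa\big)\ge\rho^{-2}-2\eta>0 .$$

**Proposition 3.** *Assume (A1) and (A2), and fix $x\in\mathcal K$. Suppose that there is a deterministic probability vector $\nu$ on $\Xi$ such that $\bar c_t=\sum_\xi\nu_\xi c_{t,\xi}$ satisfies*
$$B_{p,\bar c_t(p)}(s,v_t(x))\ge2\kappa\rho^2,\qquad s,p\in I,\quad t\ge1.\tag{6}$$
*Then, with probability at least $1-3\delta$, for all $T\ge1$,*
$$\mathrm{Reg}_T(x)\le C\big(d\log(2+DZT)+\log|\Xi|+\log\delta^{-1}\big),$$
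*where $C$ depends only on $\rho,M,\kappa$.*

*Proof.* Confinement preserves the mass of each weight. By (4) and the choice of $p_t$,
$$\mathbb E_{t-1}W_t\le W_{t-1}\big(1+\eta(s_t-p_t)H_t(p_t)\big)\le W_{t-1}(1+\eta t^{-2}).$$
Apply Ville's inequality to $W_T/\prod_{t\le T}(1+\eta t^{-2})$ and to $\prod_{t\le T}(e^{y_t^2/M}/2)$. With probability at least $1-2\delta$, for all $T$,
$$W_T\le e^{2\eta}/\delta,\qquad\sum_{t\le T}y_t^2\le M(T+\log\delta^{-1}).\tag{7}$$

For $v\in I$ we have $\varphi_{m,\tau}(v)\le\varphi_{\tilde m,\tau}(v)\le\varphi_{\tilde m,\tilde\tau}(v)$. The second inequality holds because $\tau\mapsto\varphi_{\tilde m,\tau}(v)$ decreases for $\tau\ge(v-\tilde m)^2$. So confinement never lowers the weight at $x$, and
$$w_{T,\xi}(x)\ge|\Xi|^{-1}(2\pi D^2)^{-d/2}\exp\Big(-\frac12+\eta\sum_{t\le T}g_{t,\xi}(v_t(x))\Big).$$

Let $A_T$ be the precision matrix of $w_{T,\xi}$, so that $w_{T,\xi}(x)\le W_T(2\pi)^{-d/2}(\det A_T)^{1/2}$. We have $A_t=A_{t-1}+\alpha_tz_tz_t^\top$ with
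$$\alpha_t\le\rho^{-2}+2\eta(y_t^2+\kappa)\le2+y_t^2 .$$
Using $\det A_T\le(\operatorname{Tr}A_T/d)^d$, we obtain for every $\xi$
$$\eta\sum_{t\le T}g_{t,\xi}(v_t(x))\le\frac12+\log(|\Xi|W_T)+\frac d2\log\Big(1+\frac{D^2Z^2}d\sum_{t\le T}(2+y_t^2)\Big).\tag{8}$$
On the event (7), the last term is at most $\frac d2\log(1+(2+M)D^2Z^2T)+\frac12\log\delta^{-1}$.

The surrogate is affine in $c$. Averaging over $\nu$ shows that (8) also holds for the surrogate $\bar g_t$ with curvature $\bar c_t(p_t)$. By (1), (6) and (5), the process
$$\exp\Big(\eta\,\mathrm{Reg}_T(x)-\eta\sum_{t\le T}\bar g_t(v_t(x))\Big)$$
is a supermartingale. A third use of Ville's inequality concludes the proof. ∎

**Theorem 4.** *Assume (A1) and (A2). For every $\rho$ there is a forecaster such that, for each $x\in\mathcal K$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{Reg}_T(x)\le C_{\rho,M}\big(d\log(2+DZT)+\log\delta^{-1}\big)\qquad\text{for all }T\ge1.\tag{9}$$
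*If $\rho<\rho^*$, it can be chosen to use $O_{\rho,M}(d^2+\log t)$ operations at step $t$.*

*Proof.* For any $\rho$, the bound $h(v/p)\ge1/(2\rho^2)$ shows that (6) holds with $\kappa=1/(8\rho^4)$ as soon as
$$|\bar c_t(p)-1/v_t(x)|\le1/(4\rho^3).\tag{10}$$
Take for $\Xi\subset\mathcal K$ a $(4\rho^3Z)^{-1}$-net of size at most $(1+8\rho^3DZ)^d$, and put $c_{t,\xi}=1/v_t(\xi)$. The point mass at the net point closest to $x$ satisfies (10). Proposition 3 gives (9).

Now let $\rho<\rho^*$. Choose an admissible band $[a,b]$ with $a<1$ and $b>\rho$, and let $c^0(p)=c_p^+(b)$ for this band. Fix $p,v\in I$. The affine function $s\mapsto B_{p,c^0(p)}(s,v)$ is nonnegative at $a$ and $b$, and equals $h(v/p)$ at $p$. Therefore
$$B_{p,c^0(p)}(s,v)\ge\varepsilon\,h(v/p)\quad\text{for }s\in I,\qquad\text{where }\varepsilon=\frac{\min(1-a,\,b-\rho)}{b-a}.$$
Let $c(p)$ be $c^0(p)$ clipped to $[1/\rho,1]$. It lies between $c^0(p)$ and $1/v$. Since $B$ is affine in $c$ and $B_{p,1/v}(s,v)=h(v/p)$, the same lower bound holds for $c(p)$. Thus (6) holds with $|\Xi|=1$ and $\kappa=\varepsilon/(4\rho^4)$.

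With a single weight,
$$H_t(p)=p^{-2}\big[\tilde m-p-c(p)\big((\tilde m-p)^2+\tilde\tau\big)\big].$$
Its Lipschitz constant is bounded in terms of $\rho$, so bisection takes $O_\rho(1+\log t)$ steps. Suppose that step $t$ changes the law of $v_t(x)$ from $\mathcal N(m,\tau)$ to $\mathcal N(m',\tau')$, and let $\Sigma$ be the covariance of the weight before the step. The mean of the weight moves by $(m'-m)\Sigma z_t/\tau$, and its covariance by $(\tau'-\tau)\Sigma z_tz_t^\top\Sigma/\tau^2$. Both updates cost $O(d^2)$. ∎

## 4 Efficient regret is superlinear in the dimension above the threshold

**Definition 2.** Let $\gamma>1$ be rational. The ratio $\rho$ is *$\gamma$-hard* if there are constants $c_0,Z,M>0$ and, for all large $n$,

- a polytope $\mathcal K_n\subset[-1,1]^d$, with $d=d_n\to\infty$, and points $x^u\in\mathcal K_n$ for $u\in\mathbb F_2^n$,
- laws $\mathbb P_u$ under which the pairs $(z_t,y_t)$ are iid and satisfy (A1) and (A2) with $D=\sqrt d$,

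such that every efficient forecaster satisfies, at $T=\lfloor d^\gamma\rfloor$,
$$2^{-n}\sum_u\mathbb P_u\big(\mathrm{Reg}_T(x^u)\ge c_0T\big)\longrightarrow1 .$$
The forecaster may be designed for this family and may know $n$ and $T$, but not $u$.

**Theorem 5.** *Under the noisy XOR conjecture, every $\rho>\rho^*$ is $\gamma$-hard for some $\gamma=\gamma(\rho)>1$.*

On these instances the right-hand side of (9) is $O(d\log d)$ for fixed $\delta$. Thus, under the conjecture, no efficient forecaster satisfies (9) when $\rho>\rho^*$.

### 4.1 From noisy parities to volatilities

A real function on $\mathbb F_2^k$ has a Walsh expansion $\sum_w\widehat G(w)\chi_w$, where $\chi_w(\omega)=(-1)^{w\cdot\omega}$. Its degree is the largest Hamming weight of a $w$ with $\widehat G(w)\ne0$. The parity of $\omega$ is $\sum_i\omega_i\in\mathbb F_2$.

**Definition 3.** Let $\Phi:\mathbb F_2^k\to I$ have degree at most $\ell$, and let $\theta\in(0,1)$. Draw $\beta\sim\mathrm{Bernoulli}(\theta)$, and then draw $\omega$ uniformly among the vectors of parity $\beta$. Put $S=\rho^\beta$ and $p=\mathbb ES$. The pair $(\Phi,\theta)$ is a *$(k,\ell)$-witness* if
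$$\Gamma=\mathbb E\big[f(p,S)-f(\Phi(\omega),S)\big]>0 .$$

In words, $\Phi$ predicts a variance determined by the parity better than the best constant does.

**Proposition 6.** *Assume (XOR$_k$). If a $(k,\ell)$-witness exists, then $\rho$ is $\gamma$-hard for every rational $\gamma$ with $1<\gamma<k/(2\ell)$.*

*Proof.* We first make the constants rational. Shrink $\Phi$ slightly towards the center of $I$ and round its nonzero coefficients. Replace the two values of $S$ by nearby values $\sigma_0^2<\sigma_1^2$ in $I$, with $\sigma_0,\sigma_1$ rational. Replace $\theta$ by a nearby dyadic number, and keep the notation $p=\mathbb ES$. For small changes we still have $\Gamma>0$.

*The model.* Index the coordinates by the vectors $w\in\mathbb F_2^n$ of weight at most $\ell$, so that $d=\Theta(n^\ell)$. Put $x^u_w=\chi_w(u)$. For a $k$-subset $J$ and a mask $\mu\in\mathbb F_2^k$, the function $u\mapsto\Phi(u_J+\mu)-1$ has degree at most $\ell$. Let $z(J,\mu)\in\mathbb R^d$ be its vector of Walsh coefficients. Then
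$$1+z(J,\mu)^\top x^u=\Phi(u_J+\mu),$$
and $\|z(J,\mu)\|\le\rho$ by Parseval's identity. The polytope
$$\mathcal K_n=\{x\in[-1,1]^d:\ 1+z(J,\mu)^\top x\in I\text{ for all }J,\mu\}$$
contains every $x^u$. It is defined by polynomially many inequalities.

*The data.* Given an XOR sample $(J_t,\zeta_t)$, draw $\beta_t\sim\mathrm{Bernoulli}(\theta)$ independently. Draw $\mu_t$ uniformly among the vectors of parity $\zeta_t+\beta_t$. Output $z_t=z(J_t,\mu_t)$ and $y_t=\pm\sigma_{\beta_t}$, with a fair sign. Let $\mathcal F_{t-1}$ be generated by the earlier pairs, by $z_t$ and by the random bits of the forecaster.

Let $\mathbb P_u$ be the law of these data when the secret is $u$. The pairs are iid, and (A1) and (A2) hold with $Z=\rho$ and $M=2\rho$.

*The test.* Run an efficient forecaster for $T=\lfloor d^\gamma\rfloor$ steps. We may clip its forecasts to $[\sigma_0^2,\sigma_1^2]$. This interval contains $s_t$, so clipping can only reduce the regret. Compute
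$$\Lambda=\sum_{t\le T}\big[f(p,y_t^2)-f(p_t,y_t^2)\big]$$
to within $\Gamma T/8$, and accept if the result exceeds $\Gamma T/4$. The test runs in polynomial time and uses $O(n^{\ell\gamma})$ samples, where $\ell\gamma<k/2$.

Under the null law, $\zeta_t+\beta_t$ is uniform and independent of $(J_t,\beta_t)$. Thus $z_t$ is independent of $y_t$. The summands of $\Lambda$ are bounded and have conditional mean $f(p,p)-f(p_t,p)\le0$. By Azuma's inequality, the test accepts with probability $o(1)$.

Under $\mathbb P_u$, the vector $u_{J_t}+\mu_t$ is uniform among the vectors of parity $\beta_t+N_t$. For a small enough constant noise rate $\epsilon$, we therefore have
$$\mathbb E_u\big[f(p,y_t^2)-f(v_t(x^u),y_t^2)\big]\ge3\Gamma/4 .$$
Since $f$ is affine in its second argument, $\sum_{t\le T}[f(p_t,y_t^2)-f(v_t(x^u),y_t^2)]$ differs from $\mathrm{Reg}_T(x^u)$ by a martingale with bounded increments. By Azuma's inequality again, with probability $1-o(1)$ uniformly in $u$,
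$$\Lambda\ge3\Gamma T/4-\mathrm{Reg}_T(x^u)-T^{2/3}.$$
Outside an event of probability $o(1)$, the test thus accepts whenever $\mathrm{Reg}_T(x^u)<\Gamma T/4$. By (XOR$_k$), it accepts with probability $o(1)$ under the planted law. This proves the claim with $c_0=\Gamma/4$. ∎

### 4.2 Witnesses of degree less than half the number of bits

We need a witness with $\ell<k/2$. For such a witness, both $\Phi$ and $\Phi^2$ are uncorrelated with the parity. The first term of (1) then has mean zero, so no such witness exists in an admissible band. We show that admissibility is the only obstruction.

The first step produces two functions with spikes of arbitrary heights and the same Walsh spectrum up to signs. Norms and means refer to the uniform probability.

**Lemma 7.** *Let $r_0,r_1$ be nonzero reals and let $\varepsilon>0$. There exist $m\ge1$, sets $E_0,E_1\subset\mathbb F_2^m$, and nonzero centered functions $G_0,G_1:\mathbb F_2^m\to\mathbb R$ such that $|\widehat G_0|=|\widehat G_1|$ and*
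$$\|G_j-r_j\mathbf 1_{E_j}\|_\infty<\varepsilon,\qquad\|G_j-r_j\mathbf 1_{E_j}\|_2<\varepsilon\|G_j\|_2,\qquad j=0,1.\tag{11}$$

The proof is in Appendix B. The second step places the two functions on the two parity classes of a larger cube. As in Smolensky (1987), we use that multiplication by the parity exchanges high and low degrees.

**Lemma 8.** *Let $G_0,G_1$ be centered real functions on $\mathbb F_2^m$ with $|\widehat G_0|=|\widehat G_1|$, and let $k=4^m$. There is $G:\mathbb F_2^k\to\mathbb R$ of degree at most $(k-\sqrt k)/2$ whose law on the vectors of parity $j$ is the law of $G_j$, for $j=0,1$.*

*Proof.* For $w\ne0$, write $\widehat G_1(w)=\varsigma(w)\widehat G_0(w)$ with $\varsigma(w)=\pm1$. Form a list in which each $a\in\mathbb F_2^m$ appears
$$2^m+\sum_{w\ne0}\varsigma(w)\chi_w(a)\ \ge1$$
times. By orthogonality of the characters, the list has length $k$, say $a_1,\dots,a_k$, and
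$$\sum_{i=1}^k\chi_w(a_i)=\varsigma(w)\sqrt k,\qquad w\ne0.\tag{12}$$
Put $\Psi(\omega)=\sum_i\omega_ia_i$ and $\beta(\omega)=\sum_i\omega_i$. Every $a$ appears in the list, so the linear map $(\Psi,\beta)$ is onto $\mathbb F_2^m\times\mathbb F_2$. Hence the function
$$G(\omega)=G_{\beta(\omega)}(\Psi(\omega))=\sum_{w\ne0}\widehat G_0(w)\,\varsigma(w)^{\beta(\omega)}\,\chi_w(\Psi(\omega))$$
has the required conditional laws.

If $\varsigma(w)=1$, the term of index $w$ is a multiple of the character supported on $\{i:w\cdot a_i=1\}$. If $\varsigma(w)=-1$, it is a multiple of the character supported on $\{i:w\cdot a_i=0\}$. By (12), the support has $(k-\sqrt k)/2$ elements in both cases. ∎

*Proof of Theorem 5.* The band $I$ is not admissible. By (2), there are $p\in(1,\rho)$ and $v_0,v_1\in I$ such that
$$c_p^-(v_0)>c_p^+(v_1).$$
By continuity we may take $v_0,v_1\in(1,\rho)\setminus\{p\}$. Apply Lemma 7 with $r_j=v_j-p$, then Lemma 8, and put $\Phi=p+G$. By (11), every value of $\Phi$ is within $\varepsilon$ of $p$, $v_0$ or $v_1$. So $\Phi$ takes its values in $I$ when $\varepsilon$ is small.

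Let $\theta=(p-1)/(\rho-1)$. Then $\mathbb ES=p$ and $(1-\theta)(p-1)=\theta(\rho-p)$. Apply (1) with $c=0$. Its first term has mean zero because $G_0$ and $G_1$ are centered. Moreover
$$B_{p,0}(1,v)=-(p-1)\,c_p^-(v),\qquad B_{p,0}(\rho,v)=(\rho-p)\,c_p^+(v).$$
It follows that
$$\Gamma=\frac{\theta(\rho-p)}{p^2}\Big(\mathbb E\big[G_0^2\,c_p^-(p+G_0)\big]-\mathbb E\big[G_1^2\,c_p^+(p+G_1)\big]\Big).$$

Parseval's identity gives $\mathbb EG_0^2=\mathbb EG_1^2$. By (11), the complement of $E_j$ carries at most a fraction $\varepsilon^2$ of $\mathbb EG_j^2$, and $|p+G_j-v_j|<\varepsilon$ on $E_j$. Since $c_p^\pm$ are continuous on $I$, as $\varepsilon\to0$ we have
$$\frac{\Gamma}{\mathbb EG_0^2}\longrightarrow\frac{\theta(\rho-p)}{p^2}\big(c_p^-(v_0)-c_p^+(v_1)\big)>0 .$$
Fix $\varepsilon$ small enough, depending only on $\rho$. We obtain a $(k,\ell)$-witness with $\ell=(k-\sqrt k)/2<k/2$, and Proposition 6 applies. ∎

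## 5 Examples

### 5.1 ONS stops at ratio 2

Let $\rho>2$, let $\mathcal K$ be the segment joining $(1,0)$ and $(0,1)$, and let the $y_t$ be fair signs. Consider an algorithm, such as ONS, that predicts $v_t(x_t)$ with $x_t\in\mathcal K$ a deterministic function of the earlier pairs.

The regressors $(1,\rho-1)$ and $(\rho-1,1)$ give two forecasts that sum to $2+\rho$. Let $z_t$ be the one giving the larger forecast. Since $f(\cdot,1)$ increases on $I$, the regret against one of the two endpoints of $\mathcal K$ is at least
$$T\Big[f\Big(\frac{2+\rho}2,1\Big)-\frac{f(2,1)+f(\rho,1)}2\Big].$$
The bracket is positive because $f(\cdot,1)$ is strictly concave on $[2,\rho]$. The range $2<\rho<\rho^*$ therefore cannot be reached by a finer analysis of ONS.

### 5.2 Explicit exponents for wider bands

The exponent given by Theorem 5 can be very close to 1. For wider bands, witnesses of degree one give more.

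**Corollary 9.** *Under (XOR$_3$), every $\rho\ge28$ is $\gamma$-hard for all rational $\gamma\in(1,3/2)$. Under (XOR$_k$), every $\rho\ge\exp(k2^k)$ is $\gamma$-hard for all rational $\gamma\in(1,k/2)$.*

*Proof.* Take $\Phi(\omega)=1+(\rho-1)|\omega|/k$, where $|\omega|$ is the Hamming weight. This function has degree one.

For $k=3$, $\rho=28$ and $\theta=3/8$, we have $\mathbb Ef(p,S)=1+\log(89/8)>3.409$, whereas
$$\mathbb Ef(\Phi,S)=\frac58\cdot\frac{f(1,1)+3f(19,1)}4+\frac38\cdot\frac{3f(10,28)+f(28,28)}4<3.403 .$$
An instance for this band is also an instance for every wider band.

For general $k$, take $\theta=1/2$, so that $\mathbb Ef(p,S)=1+\log((1+\rho)/2)>\log\rho$. With probability $2^{-k}$ we have $\omega=0$ and $f(\Phi,S)=1$. Otherwise $\Phi\ge\rho/k$ and $f(\Phi,S)\le\log\rho+k$. Hence $\Gamma>2^{-k}\log\rho-k\ge0$.

Proposition 6 gives both claims. ∎

### 5.3 The ARCH model

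After rescaling, the ARCH($q$) model of Wintenberger (2021) has
$$z_t=(y_{t-i}^2\wedge\rho)_{1\le i\le q},\qquad\mathcal K=\{x\ge0:\ \|x\|_1\le1-1/\rho\}.$$
His condition $1<c<2$ corresponds to $\rho=2/c<2$. For conditionally sub-gaussian observations, Theorem 4 and Proposition 1 give regret $O(q\log(2qT)+\log\delta^{-1})$ at quadratic cost for all $1/6<c<2$.

The lower bound cannot extend to this parameter set, because it has only $q+1$ vertices. Let $m=\lceil\rho\log(4\rho^3)\rceil$, let $\Xi$ be the set of $m$-tuples of vertices, and put
$$c_{t,\xi}=\frac1\rho\sum_{j=0}^m\prod_{i=1}^j\Big(1-\frac{v_t(\xi_i)}\rho\Big)\in[1/\rho,1].$$
Let $\nu$ be the law of $m$ independent random vertices with mean $x$. Then $\bar c_t=(1-(1-v/\rho)^{m+1})/v$ with $v=v_t(x)$, so (10) holds. Proposition 3 gives the same regret bound for every fixed $\rho$, using $(q+1)^m$ gaussian weights.

## 6 Conclusion and future work

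For linear volatility models with general regressors and convex parameter sets, convexity ends at ratio 2, but efficient forecasting at rate $d\log T$ continues up to $\rho^*\in[12,12.5]$. Under the noisy XOR conjecture it goes no further. Identity (1) gives both halves: a quadratic certificate yields the algorithm, and its failure yields the hard instance.

We have not treated the boundary case $\rho=\rho^*$. We also do not know the optimal exponent of $d$ above the threshold, and in particular whether it jumps at $\rho^*$. The joint prediction of mean and variance leads to a two-dimensional version of Definition 1, whose threshold remains to be found.

## A Proof of Proposition 1

For the band $[0.26,3.25]$ and $p=1$, formula (2) gives
$$c_1^-(0.625)>0.3507>0.3504>c_1^+(3.25).$$
This band has ratio $12.5$ and is not admissible, so $\rho^*\le12.5$.

For the lower bound, scaling lets us assume $p=1$ and $a<1<b=12a$. Take
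$$c=\frac{1-a}{8a}=\frac{12-b}{8b}.$$
The function $F(v)=(v-1)^2B_{1,c}(a,v)$ vanishes at 1, and
$$F'(v)=a(v-1)\Big(\frac1v-\frac{1-a}{2a}\Big)^2 .$$
Thus $F\ge0$, and $B_{1,c}(a,v)\ge0$ for all $v>0$ by continuity.

It remains to check that $c\le c_1^+(b)$, which is equivalent to $(4-b)(b-1)\le8b\,h(b)$. By Jensen's inequality,
$$b\,h(b)=\frac{b\log b-b+1}{(b-1)^2}=\int_0^1\frac{(1-t)\,dt}{1+t(b-1)}\ge\frac3{2(b+2)}.$$
With $t=b-1>0$, we have $(4-b)(b-1)(b+2)=t(9-t^2)\le6\sqrt3<12$. This proves the required inequality. ∎

## B Proof of Lemma 7

We first solve the problem on a group of odd order, where the two heights can be tuned by the choice of two primes. We then transfer the solution to the cube.

**Step 1: a point and a cone.** Let $q$ be an odd prime, and write $e_w(x)=\exp(2\pi\mathrm i\,w\cdot x/q)$ on $\mathbb F_q^3$. The cone $C=\{x:x_1x_3=x_2^2\}$ is the union of the $q+1$ lines spanned by $(i^2,ij,j^2)$, where $[i:j]$ runs over the projective line. It has $q^2$ points.

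For $w\ne0$, the form $w_1i^2+w_2ij+w_3j^2$ has $n(w)\in\{0,1,2\}$ projective zeros. Put $\psi(w)=n(w)-1$ and $\psi(0)=0$. Note that $\psi(w)$ depends only on the line spanned by $w$. Summing over $C$ line by line gives
$$\sum_{x\in C}e_w(x)=1+q\,n(w)-(q+1)=q\,\psi(w),\qquad w\ne0 .$$
By Fourier inversion,
$$V_q:=q^{-2}\sum_w\psi(w)\,e_w=\mathbf 1_C-1/q .$$
Parseval's identity gives $\sum_w\psi(w)^2=q^3-q^2$, so $\psi$ has exactly $q^2$ zeros. Define also
$$U_q:=q^{-3}\sum_w\psi(w)^2\,e_w=\mathbf 1_{\{0\}}-q^{-3}\sum_{\psi(w)=0}e_w .$$
Thus $U_q$ and $V_q$ approximate $\mathbf 1_{\{0\}}$ and $\mathbf 1_C$ respectively, with uniform error at most $1/q$ and relative $L^2$ error $q^{-1/2}$.

**Step 2: arbitrary heights.** Take a second odd prime $q'$, with corresponding function $\psi'$. On $\mathbb F_q^3\times\mathbb F_{q'}^3$ define
$$F_0=r_0\,U_q\otimes V_{q'},\qquad F_1=\operatorname{sign}(r_1)\,|r_0|\,\frac{q'}q\;V_q\otimes U_{q'} .$$
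Their Fourier coefficients are real and even, and vanish unless $\psi(w)\psi'(w')\ne0$. They satisfy
$$\widehat F_1(w,w')=\operatorname{sign}(r_0r_1)\,\psi(w)\,\psi'(w')\,\widehat F_0(w,w').\tag{13}$$
By the prime number theorem, we can let $q,q'\to\infty$ with $q'/q\to|r_1/r_0|$. By Step 1, $F_0$ and $F_1$ then eventually satisfy (11), with the sets $\{0\}\times C'$ and $C\times\{0\}$, where $C'$ is the cone in $\mathbb F_{q'}^3$. Fix such a pair of primes.

**Step 3: transfer to the cube.** To each $a\in\mathbb F_q^3$ attach a block of $N$ uniform bits, read as an integer $L_a\in\{0,\dots,2^N-1\}$. Put $X=\sum_aL_aa$. Then
$$e_w(X)=\prod_{a\notin w^\perp}e_w(L_aa).$$
Center each factor, and set
$$\tilde e_w=\prod_{a\notin w^\perp}\big(e_w(L_aa)-\mathbb E\,e_w(L_aa)\big).$$
Define $X'$ and $\tilde e'_{w'}$ in the same way for $q'$, using new bits. Let $m$ be the total number of bits, and put
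$$G_j=\sum_{w,w'}\widehat F_j(w,w')\,\tilde e_w\,\tilde e'_{w'} .$$
These functions are real, because the coefficients are real and even and $\tilde e_{-w}=\overline{\tilde e_w}$.

As $N\to\infty$, the residues of the block integers become uniform. Hence the subtracted means tend to zero, $\|G_j-F_j(X,X')\|_\infty\to0$, and the law of $(X,X')$ tends to the uniform law. Let $E_0$ and $E_1$ be the preimages under $(X,X')$ of the two sets of Step 2. For large $N$, the functions $G_j$ are nonzero and the strict inequalities (11) hold.

Finally, each factor of $\tilde e_w\tilde e'_{w'}$ is a centered function of its own block. So every Walsh character in its expansion involves exactly the blocks indexed by $a\notin w^\perp$ and $a'\notin w'^\perp$. For $w,w'\ne0$ such a character is nontrivial, which shows that $G_0$ and $G_1$ are centered. The character also determines $w^\perp$ and $w'^\perp$, hence the lines spanned by $w$ and $w'$, and hence the sign in (13). All contributions to a given Walsh coefficient are therefore multiplied by the same sign when passing from $G_0$ to $G_1$. This gives $|\widehat G_0|=|\widehat G_1|$. ∎
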